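# Optimal weights for local polynomial regression with circular predictors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how accurate local polynomial regression on the $d$-dimensional torus can be made by choosing its nonnegative weights. Accuracy is measured by the exponent $a$ in a pointwise conditional mean squared error $O_p(n^{-a})$, with $d$ fixed. For the local linear fit, with an infinitely smooth regression function and an unknown, positive, infinitely smooth design density, the best exponent over even kernels is $4/(d+4)$. Over all nonnegative kernels it has exact order $d^{-1/2}$. For weights that may depend on the design points, and a design density bounded away from zero and infinity, we find the best rate over Hölder balls for every degree $p\ge1$, smoothness and dimension, up to a logarithm in two cases. For the local linear fit and any $d\ge4$, its exponent tends to $2/3$ as the smoothness grows.

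*MSC:* 62G08, 62G20

## 1. Introduction

A predictor made of $d$ angles, such as the wind directions at $d$ stations, is a point of the torus $\mathbb T^d$. Di Marzio et al. (2009) estimate the regression of a real response on such a predictor, at a point $\theta$, by the intercept of a weighted least squares fit of

$$u\mapsto\beta_0+\sum_{j=1}^d\sum_{t=1}^p\beta_{jt}\sin^t(u_j-\theta_j).\tag{1}$$

They meet two difficulties. A circular kernel does not split into a shape and a bandwidth, so the usual theory of kernel efficiency is unavailable. Also, their local linear estimator has error of order $n^{-4/(d+4)}$, which deteriorates quickly with $d$. Both lead to one question: how accurate can the fit be when its weights are chosen freely?

The weights are usually thought to affect only constants. This holds for rescaled symmetric kernels (Ruppert and Wand, 1994), and with two derivatives the Epanechnikov kernel is optimal (Fan, 1993; Fan et al., 1997). Ameijeiras-Alonso (2022) treats the optimal kernel for circular densities. In one dimension, Choi and Hall (1998) obtain third-order bias from an off-centre linear fit, and Sidorenko and Riedel (2018) characterize local polynomial estimators by counting sign changes. Third-order bias in $d$ dimensions gives the exponent $6/(d+6)$, still of order $1/d$. We know of no earlier determination of what unrestricted weights can achieve for smoother functions of several variables.

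In this paper we show that the weights govern the dependence on dimension itself. For the local linear fit, with infinitely smooth regression functions and positive, infinitely smooth design densities, the best exponent is

1. $4/(d+4)$ over even nonnegative kernels;
2. between $(\sqrt2-o(1))/\sqrt d$ and $(4+o(1))/\sqrt d$ over all nonnegative kernels;
3. at least $2/3$, as a supremum and for every $d$, over nonnegative weights that may depend on the design points.

Our strategy has two parts. We first construct weights that are very narrow in a few coordinates. The slopes fitted in these coordinates then perform an extrapolation, which removes bias in all the others. We then prove that narrowness is unavoidable: each further gain in bias forces another narrow direction, until too few observations remain.

Section 2 gives the definitions and treats even kernels. Section 3 treats arbitrary kernels, and then design-dependent weights for general degree and finite smoothness. Section 4 compares the rates numerically.

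## 2. Circular kernels

### 2.1. Definitions

Let $Y_i=m(\Theta_i)+\sigma\varepsilon_i$, $i=1,\dots,n$, where $\sigma>0$ and the $\Theta_i$ are i.i.d. with density $f$ on $\mathbb T^d$. The errors are i.i.d., independent of the design, with mean zero and variance one. Fix $\theta$, and let $V$ be the space of functions (1).

Take weights $w_1,\dots,w_n\ge0$ that do not depend on the responses. If the weighted Gram matrix is nonsingular, there is a unique $P\in V$ with

$$\sum_iw_iP(\Theta_i)Q(\Theta_i)=Q(\theta)\quad\text{for all }Q\in V.\tag{2}$$

The fitted intercept is $\hat m(\theta)=\sum_ik_iY_i$, where $k_i=w_iP(\Theta_i)$. Its mean squared error given the design is

$$\mathsf{MSE}=\Big\{\sum_ik_im(\Theta_i)-m(\theta)\Big\}^2+\sigma^2\sum_ik_i^2.\tag{3}$$

If the Gram matrix is singular, we put $\mathsf{MSE}=\infty$.

**Definition 1** (*Kernels*). A kernel is any nonrandom measurable function $K_n:\mathbb T^d\to[0,\infty)$. It gives the weights $w_i=K_n(\Theta_i-\theta)$. It is *even* if $K_n(-u)=K_n(u)$ for all $u$.

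**Remark 1.** No product form, scaling or relation between different $n$ is required. The nonnegative product kernels of Di Marzio et al. (2009) are all even.

### 2.2. Kernel efficiency

**Definition 2** (*Attainable exponents*). Let $p=1$. A sequence of kernels *attains* $a$ if $\mathsf{MSE}=O_p(n^{-a})$ for every positive $C^\infty$ density $f$ and every $C^\infty$ function $m$. The supremum of the attainable exponents is denoted by $\alpha_d$.

Von Mises kernels attain $4/(d+4)$ (Di Marzio et al., 2009, Theorem 2). No even kernel does better, however irregular it is.

**Theorem 1.** *Let $p=1$, let $f$ be uniform, and let $m(u)=d^{-1}\sum_j\{1-\cos(u_j-\theta_j)\}$. If a sequence of even kernels gives $\mathsf{MSE}=O_p(\delta_n^2)$, then $\liminf_n n^{4/(d+4)}\delta_n^2>0$.*

**Proof.** See Appendix. □

## 3. Local polynomial regression

### 3.1. Linear fitting with arbitrary kernels

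Without evenness, the same estimator can exploit any number of derivatives, provided that the dimension is large enough.

**Theorem 2.** *Let $p=1$, and let $l$ be an integer with $1\le l<d$. There are bounded kernels $K_n$, depending only on $n,d,l$, such that*

$$\mathsf{MSE}=O_p\Big(n^{-\frac{4(l+1)}{d+2l^2+3l+4}}\Big)$$

*whenever $f$ and $m$ have $2l+2$ continuous derivatives and $f(\theta)>0$.*

**Proof.** See Appendix. □

For $l=1$ the exponent is $8/(d+9)$, which exceeds $6/(d+6)$ when $d\ge4$. The next result limits all further improvements.

**Theorem 3.** *For every $d\ge1$, we have $\alpha_d\le4/\sqrt d+6/d$.*

**Proof.** See Appendix. □

Taking $l=\lfloor\sqrt{d/2}\rfloor$ in Theorem 2 gives

**Corollary 1.** $\sqrt2\le\liminf_{d\to\infty}\sqrt d\,\alpha_d\le\limsup_{d\to\infty}\sqrt d\,\alpha_d\le4$.

### 3.2. Generalizations and extensions

We now allow any degree $p\ge1$ and let the weights depend on all the design points. For $s>0$, let $\mathcal H^s$ consist of the functions whose partial derivatives of order at most $r=\lceil s\rceil-1$ are bounded by one, those of order $r$ being Hölder with exponent $s-r$ and constant one. Put

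$$\gamma=\begin{cases}d/s,& s\le p+2,\\[2pt] d/(p+2),& s>p+2,\ p(d-1)\le2,\\[2pt] \dfrac1p+\dfrac{d-1-2/p}{s},& s>p+2,\ p(d-1)>2.\end{cases}$$

Let $L_n=\log n$ if $s>p+2$ and $(p,d)$ is $(1,3)$ or $(2,2)$. Otherwise let $L_n=1$.

**Theorem 4.** *Let $p\ge1$, and let $f$ be bounded away from zero and infinity. There are constants $c,C>0$ such that, with probability tending to one,*

$$\frac c{L_n}\,n^{-2/(2+\gamma)}\le\inf_{w_1,\dots,w_n\ge0}\ \sup_{m\in\mathcal H^s}\mathsf{MSE}\le C\,n^{-2/(2+\gamma)}.$$

*Weights achieving the upper bound come from a convex minimization of fixed dimension, which uses the design points and $s$, but not $f$. The same holds if (1) is enlarged to all polynomials of total degree at most $p$ in the sines.*

**Proof.** See Appendix. □

Thus, when $p(d-1)>2$, the rate improves with every increase in $s$. Its exponent tends to $2p/(2p+1)$, which does not involve $d$. For the uniform design, a nonrandom kernel is enough.

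**Corollary 2.** *If $f$ is uniform, there are kernels giving $\mathsf{MSE}=O_p(n^{-2/(2+\gamma)})$ for every $m\in\mathcal H^s$.*

**Proof.** See Appendix. □

The decay of $\alpha_d$ is therefore the cost of making one kernel serve several design densities.

**Remark 2.** The results also hold for ordinary local polynomial regression at the centre of $[-1,1]^d$. In the proofs, take $x(u)=u$ and $q(u)=|u|^2/d$.

## 4. Numerical comparison

Table 1 evaluates the exponents when $m$ and a positive $f$ have six continuous derivatives. The first three rows concern the local linear fit. The last is the minimax exponent over all estimators (Stone, 1980).

**Table 1.** Exponents of the mean squared error.

| | $d=5$ | $d=10$ | $d=20$ | $d=50$ |
|---|---|---|---|---|
| Best even kernel | 0.444 | 0.286 | 0.167 | 0.074 |
| Theorem 2, best $l\le2$ | 0.571 | 0.429 | 0.316 | 0.176 |
| Best design-dependent weights | 0.600 | 0.480 | 0.343 | 0.185 |
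| All estimators | 0.706 | 0.545 | 0.375 | 0.194 |

For fixed $s=2l+2$, the ratio of the exponent in Theorem 2 to the minimax exponent $2s/(2s+d)$ tends to one as $d\to\infty$. These are comparisons of rates as $n\to\infty$. The constants depend on $d$ and on the smoothness, and we make no claim about small samples.

## Appendix

Take $\theta=0$ and identify $\mathbb T^d$ with $[-\pi,\pi)^d$. Put

$$x(u)=(\sin u_1,\dots,\sin u_d),\qquad q(u)=d^{-1}\sum_j(1-\cos u_j),$$

so that $c|u|^2\le q(u)\le2$. Positive constants $c,C$ may change between lines but do not depend on $n$. Fix a $C^\infty$ function $\varphi$ supported in $[-1,1]^d$, with $0\le\varphi\le1$ and $\varphi(0)=1$.

On $|u|_\infty<\pi/2$ we use $x$ as a coordinate, and write $\tilde m$ and $\tilde f$ for the regression function and design density in this coordinate. All the weights we construct vanish outside this region.

We use two elementary facts.

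**(F1)** Consider at most $8n$ i.i.d. points and at most $n^C$ fixed sets, each of probability at most $v$. With probability tending to one, each set contains at most $C'(nv+\log n)$ points. This follows from Bernstein's inequality and a union bound.

**(F2)** Since (3) does not depend on the error law, we may take the errors to be normal. Then, for coefficients $k_i$ depending only on the design, $\sum_ik_iY_i-m(0)=O_p(\delta)$ if and only if (3) is $O_p(\delta^2)$. One direction is Markov's inequality. For the other, a normal variable exceeds half its root mean square in absolute value with probability bounded below.

**Lemma 1.** *Let $\xi\in\{0,1\}^N$ either have independent entries with means in $[1/5,4/5]$, or indicate a uniformly random subset of a given size in $[N/5,4N/5]$. Let $A$ be a polynomial in $\xi$ of degree at most $J$, and let $D$ be a nonnegative function of $\xi$. Then, for some $c>0$ depending only on $J$,*

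$$\mathsf P\left(\frac{|A|}{D}\ge c\,\frac{|\mathsf EA|}{\mathsf ED}\right)\ge c,$$

*where a ratio with zero denominator is infinite.*

**Proof.** In both cases the hypercontractive inequality $\mathsf EA^4\le C_J(\mathsf EA^2)^2$ holds, with $C_J$ independent of $N$. For independent entries, see O'Donnell (2014, Chapters 9 and 10). For random subsets it follows from the logarithmic Sobolev inequality of Lee and Yau (1998); see Filmus et al. (2018).

The Paley–Zygmund inequality gives $\mathsf P(|A|\ge|\mathsf EA|/2)\ge c_1$, with $c_1>0$ depending only on $J$. Markov's inequality gives $\mathsf P(D>2\mathsf ED/c_1)\le c_1/2$. Take $c=c_1/4$. □

We apply the lemma conditionally on everything except $\xi$. It shows that $|A|/D=O_p(\delta)$ implies $|\mathsf E_\xi A|/\mathsf E_\xi D=O_p(\delta)$.

For $p=1$, let $X$ have rows $(1,x(\Theta_i))$, and let $X'$ be $X$ with its first column replaced by $Y_i-m(0)$. Cramer's rule and the Cauchy–Binet formula give the classical representation

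$$\hat m(0)-m(0)=\frac AD,\quad A=\sum_Iw_I\det X_I\det X'_I,\quad D=\sum_Iw_I(\det X_I)^2.\tag{4}$$

Here $I$ runs over sets of $J=d+1$ rows, and $w_I=\prod_{i\in I}w_i$.

**Proof of Theorem 1.** Here $m=q$. Write $\Theta_i=s_iU_i$, with $U_i$ uniform and $s_i$ independent random signs. Neither $w_i$ nor $Y_i$ depends on the signs. Since $s_i^2=1$, the numerator in (4) has degree at most $J$ in them.

Expand both determinants along their first column. The products $\prod_{b\in I\setminus\{i\}}s_b$, $i\in I$, are orthonormal. Hence

$$\mathsf E_s[\det X_I\det X_I']=\sum_{i\in I}M_{I,i}^2Y_i,\qquad \mathsf E_s(\det X_I)^2=\sum_{i\in I}M_{I,i}^2,$$

where $M_{I,i}$ is the determinant of the vectors $x(U_b)$, $b\in I\setminus\{i\}$. Thus $\mathsf E_sA/\mathsf E_sD=\sum_ia_iY_i$, where the $a_i$ are nonnegative, sum to one, and depend only on $U_1,\dots,U_n$.

By Lemma 1 and (F2), for large $n$ and with probability at least $3/4$,

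$$\sum_ia_iq(U_i)\le C\delta_n,\qquad\sum_ia_i^2\le C\delta_n^2.$$

On this event, $\{q\le2C\delta_n\}$ carries at least half of the mass $a_i$. By the Cauchy–Schwarz inequality it contains at least $c\delta_n^{-2}$ points. Its expected number of points is at most $C'n\delta_n^{d/2}$, so $n\delta_n^{2+d/2}\ge c$. □

**Proof of Theorem 2.** We arrange for one least squares fit to carry out a generalized jackknife in the sense of Schucany and Sommers (1977).

*The kernel.* Let $\rho_0$ be the uniform law on $[-1,1]^{d-l}$. Let $\psi$ be the unique polynomial of degree at most $2l+1$ such that

$$\int(1+\psi)g\,d\rho_0=g(0)\quad\text{for all polynomials $g$ of degree at most }2l+1.\tag{5}$$

This is the usual higher-order construction (Lejeune and Sarda, 1992). By uniqueness $\psi$ is even. Also, $\int\psi g\,d\rho_0=0$ for affine $g$.

Put $\rho_\lambda=(1+\lambda\psi)\rho_0$. Choose distinct $\lambda_0,\dots,\lambda_l\in[0,1)$ with $|\lambda_b\psi|\le1/2$ on the cube. Let $c_0,\dots,c_l$ be the Lagrange weights for extrapolation from these nodes to $\lambda=1$, so that $\sum_bc_b=1$. By translating a simplex, choose affinely independent $t_0,\dots,t_l\in\mathbb R^l$ with $\sum_bc_bt_b=0$.

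Consider the measure $\mu=\sum_b\delta_{t_b}\otimes\rho_{\lambda_b}$ in the variable $z=(t,v)\in\mathbb R^l\times\mathbb R^{d-l}$, where $\delta_{t_b}$ is a point mass. The conditional covariance of $t$ given $v$ has eigenvalues bounded away from zero and infinity. Replace each conditional law by the uniform law on an ellipsoid with the same mean and covariance. The resulting measure has a bounded, compactly supported density $H$, which is even in $v$. It agrees with $\mu$ on functions that are at most quadratic in $t$ for each $v$.

Set

$$h=n^{-1/(d+2l^2+3l+4)},\qquad\eta=h^{2l},\qquad\omega=\eta^lh^{d-l},$$

so that $(n\omega)^{-1/2}=\eta h^2=h^{2l+2}$. Define $z=(t,v)$ by $x=(\eta t,hv)$, and let $K_n(u)=H(z)$.

*An idealized fit.* Affine functions of $x$ are reproduced exactly, so we may assume that $\tilde m$ and its gradient vanish at zero. Put

$$F(v)=\tilde f(0,hv),\qquad M(v)=\tilde m(0,hv)=O(h^2),\qquad Z=(1,t,v)^{\mathsf T}.$$

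The matrix $G=\int HZZ^{\mathsf T}$ is positive definite. Hence, for small $h$, there is an affine function $Q(z)=Q_1(t)+\beta^{\mathsf T}v$, with coefficients $O(h^2)$, such that

$$\int HF(M-Q)Z\,dz=0.\tag{6}$$

In (6) we may replace $H\,dz$ by $\mu$. Testing against the barycentric coordinates of $t$ gives $Q_1(t_b)=R(\lambda_b)$, where

$$R(\lambda)=\frac{\int F(M-\beta^{\mathsf T}v)\,d\rho_\lambda}{\int F\,d\rho_\lambda}=\frac{a_0+a_1\lambda}{f_0+f_1\lambda}.$$

Here $a_0,a_1=O(h^2)$ and $f_0\to\tilde f(0)>0$. Moreover, $f_1=\int\psi F\,d\rho_0=O(h^2)$. Therefore

$$|R^{(l+1)}(\lambda)|=\frac{(l+1)!\,|a_1f_0-a_0f_1|\,|f_1|^l}{(f_0+f_1\lambda)^{l+2}}=O(h^{2l+2})$$

uniformly on $[0,1]$.

By Taylor's theorem, $F(M-\beta^{\mathsf T}v)$ is within $O(h^{2l+2})$ of a polynomial of degree at most $2l+1$ that vanishes at zero. So (5) gives $R(1)=O(h^{2l+2})$. The interpolation error formula now yields

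$$Q(0)=\sum_bc_bQ_1(t_b)=\sum_bc_bR(\lambda_b)=O(h^{2l+2}).\tag{7}$$

*The actual fit.* Since $Q$ is reproduced, the conditional bias is $Q(0)+e_1^{\mathsf T}\hat G^{-1}S$, where

$$\hat G=\frac1{n\omega}\sum_iH(z_i)Z_iZ_i^{\mathsf T},\qquad S=\frac1{n\omega}\sum_iH(z_i)\{\tilde m(x_i)-Q(z_i)\}Z_i.$$

The entries of both have variance $O(1/(n\omega))$. In particular, $\hat G=\tilde f(0)G+O_p(h)$.

Let $B$ be the block of mixed second derivatives of $\tilde m$ at zero. As $\eta\le h^2$, on the support of $H$ we have

$$\tilde m(\eta t,hv)=M(v)+\eta h\,t^{\mathsf T}Bv+O(\eta h^2),\qquad\tilde f(\eta t,hv)=F(v)+O(\eta).$$

Together with (6), this gives

$$S=\eta h\tilde f(0)\,y+O_p(h^{2l+2}),\qquad y=\int H\,(t^{\mathsf T}Bv)\,Z\,dz.$$

By evenness in $v$, only the $v$-entries of $y$ can be nonzero, and $G$ is block diagonal with respect to $(1,t)$ and $v$. Hence $e_1^{\mathsf T}G^{-1}y=0$ and $e_1^{\mathsf T}\hat G^{-1}y=O_p(h)$. With (7), the bias is $O_p(h^{2l+2})$. The conditional variance is

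$$\frac{\sigma^2}{(n\omega)^2}\sum_iH(z_i)^2(e_1^{\mathsf T}\hat G^{-1}Z_i)^2=O_p\big(1/(n\omega)\big)=O_p(h^{4l+4}).\qquad\square$$

**Proof of Theorem 3.** Suppose that kernels $K_n$ attain some $a>4/\sqrt d+6/d$. Put $\delta=n^{-a/2}$, $j=\lfloor\sqrt d\rfloor$ and $J=d+1$. We use only the finitely many models

$$f_\lambda\propto1+\lambda q,\qquad m=\frac g{1+\lambda q},\qquad\lambda\in\{0,1/J,\dots,1\},\quad g\in\{\varphi,x_1,\dots,x_d\}.$$

*Step 1: all models are transferred to one sample.* Let $U_1,\dots,U_{8n}$ be i.i.d. uniform, with responses $m(U_b)+\sigma\varepsilon_b$. Retain each point independently with probability $\{1+\lambda q(U_b)\}/4\in[1/4,3/4]$. With probability tending to one, between $3n/2$ and $5n$ points are retained. Choose $n$ of them at random. They form a sample from $f_\lambda$, so the estimator computed from them has error $O_p(\delta)$.

In (4), $A$ and $D$ are homogeneous of degree $J$ in the inclusion indicators, and affine in each. Averaging over the random subset multiplies every term by the same factor. So Lemma 1 shows that the estimator using all retained points, still with the kernel $K_n$, has error $O_p(\delta)$.

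Averaging over the retention indicators replaces them by their means. A second use of Lemma 1 shows that the estimator using all $8n$ points, with weights $K_n(U_b)\{1+\lambda q(U_b)\}$, has error $O_p(\delta)$.

Write $w_b=K_n(U_b)$, and put

$$\langle g,g'\rangle=\sum_bw_bg(U_b)g'(U_b),\qquad|g|_*^2=\sum_bw_b^2g(U_b)^2.$$

With probability tending to one, $\langle\cdot,\cdot\rangle$ is an inner product on $V$. Define $P\in V$ and a self-adjoint operator $T$ on $V$ by

$$\langle P,Q\rangle=Q(0),\qquad\langle TQ,Q'\rangle=\langle qQ,Q'\rangle\qquad(Q,Q'\in V).$$

For the reweighted fit, (2) is solved by $P_\lambda=(I+\lambda T)^{-1}P$. Its bias is $\langle P_\lambda,g\rangle-g(0)$, and its variance is at least $\sigma^2|P_\lambda|_*^2$.

By (F2), there are constants $c,C$ such that, for large $n$ and with probability at least $1/2$,

$$|\langle P_\lambda,g\rangle-g(0)|\le C\delta,\qquad|P_\lambda|_*\le C\delta\tag{8}$$

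for all the listed $\lambda$ and $g$, and also $\min_bq(U_b)\ge\tau:=cn^{-2/d}$. We work on this event. The spectrum of $T$ then lies in $[\tau,2]$.

*Step 2: expansion in $\lambda$.* The polynomial $\Delta(\lambda)=\det(I+\lambda T)$ has bounded coefficients and $\Delta(0)=1$. Both $\Delta(\lambda)P_\lambda$ and $\Delta(\lambda)\{\langle P_\lambda,g\rangle-g(0)\}$ are polynomials of degree at most $J$. By (8) and interpolation at the $J+1$ values of $\lambda$, their coefficients are $O(\delta)$, measured by $|\cdot|_*$ in the first case.

Divide by $\Delta$ as a power series, and compare the first $j+1$ coefficients with those of $P_\lambda=\sum_i(-\lambda)^iT^iP$. For every monic polynomial $\pi$ of degree at most $j$ with roots in $[0,2]$, we obtain

$$|\langle\pi(T)P,g\rangle-\pi(0)g(0)|\le C\delta,\qquad|\pi(T)P|_*\le C\delta.\tag{9}$$

*Step 3: the narrow directions.* Put $\eta_i=\delta/\tau^i$ for $0\le i\le j$. Since $a>4j/d$, each $\eta_i$ decays as a power of $n$.

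Orthogonalize $P,TP,\dots,T^jP$, as in Lanczos (1950). This gives vectors $\pi_i(T)P$, with $\pi_i$ monic of degree $i$. If the preceding vectors are nonzero, the roots of $\pi_i$ are the eigenvalues of $T$ compressed to their span. They lie in $[\tau,2]$, so $|\pi_i(0)|\ge\tau^i$. By (9), for large $n$,

$$|\langle\pi_i(T)P,\varphi\rangle|\ge\tau^i/2.$$

Inductively, none of the vectors vanishes. The functions $Q_i=\pi_i(T)P/\langle\pi_i(T)P,\varphi\rangle$ are orthogonal, and (9) gives

$$\langle Q_i,\varphi\rangle=1,\qquad|Q_i|_*\le C\eta_i,\qquad|\langle Q_i,\beta^{\mathsf T}x\rangle|\le C\eta_i|\beta|\quad(\beta\in\mathbb R^d).$$

Let $Q_*$ minimize $\langle Q_i,Q_i\rangle$ over $0\le i\le j$, and put $\kappa_b=w_bQ_*(U_b)$. Then

$$\sum_b\kappa_b\varphi(U_b)=1,\qquad\sum_b\kappa_b^2\le C\eta_j^2.\tag{10}$$

Let $E_i$ be the span of $Q_1,\dots,Q_i$. Any $g\in E_i$ is orthogonal to $P$, so $g(0)=0$ and $g=\beta^{\mathsf T}x$ for some $\beta$. Furthermore,

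$$\langle g,g\rangle=\sum_{r=1}^i\frac{\langle Q_r,g\rangle^2}{\langle Q_r,Q_r\rangle}\le\frac{C\eta_i^2|\beta|^2}{\langle Q_*,Q_*\rangle}.$$

Choose orthonormal $\beta_1,\dots,\beta_j\in\mathbb R^d$ with $\beta_i^{\mathsf T}x\in E_i$. The Cauchy–Schwarz inequality gives

$$\sum_b|\kappa_b|\,|\beta_i^{\mathsf T}x(U_b)|\le C\eta_i,\qquad i=1,\dots,j.\tag{11}$$

*Step 4: counting.* By (10), (11) and Markov's inequality, for a large constant $C_1$ the set

$$\mathcal A=\{u:\ |u|_\infty\le1,\ |\beta_i^{\mathsf T}x(u)|\le C_1\eta_i\text{ for }1\le i\le j\}$$

has $|\kappa|$-mass at least $1/2$. By (10), it contains at least $c\eta_j^{-2}$ points.

Take a fixed $\delta$-net of the orthonormal $j$-frames, of size at most $n^C$. After enlarging $C_1$, the set $\mathcal A$ lies in the corresponding set for a frame of the net. Each such set has volume at most $C\eta_1\cdots\eta_j$. So (F1) gives

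$$c\eta_j^{-2}\le C(n\eta_1\cdots\eta_j+\log n).$$

The logarithm is negligible, whence $n\eta_j^2\eta_1\cdots\eta_j\ge c$. Comparing powers of $n$,

$$a\le\frac2{j+2}\Big(1+\frac{j^2+5j}d\Big)\le\frac2{j+2}+\frac{2(j+3)}d\le\frac4{\sqrt d}+\frac6d,$$

a contradiction. □

**Proof of Theorem 4.** We use only that $V$ contains the polynomials of degree at most $p$ in $x_1$, and is contained in those of total degree at most $p$ in $x$.

*Upper bound.* Put $\delta=n^{-1/(2+\gamma)}$. In the three cases defining $\gamma$, take respectively

$$\eta=h=\delta^{1/s};\qquad\eta=h=\delta^{1/(p+2)};\qquad h=\delta^{1/s},\ \eta=(\delta/h^2)^{1/p}.$$

In each case $\eta\le h$ and $h^s+\eta^ph^2\le2\delta$, and $\omega:=\eta h^{d-1}$ satisfies $n\omega=\delta^{-2}$. Write $x=(\eta t,hv)$, now with $t\in\mathbb R$, and put $z=(t,v)$ and $\mathcal C=[-1,1]^d$. Let

$$P(t)=\prod_{b=1}^p\Big(\frac b{p+1}-t\Big).$$

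Let $W$ be spanned by the monomials $t^av^\beta$ of degree at most $\max(\lceil s\rceil,p+1)$ for which $a<p$ or $a+|\beta|\le p+1$. Then $P\in V\subset W$. Fix a norm on $W$.

Suppose that $g\in W$ is nonzero and $Pg\le0$ on $\mathcal C$. Since $P$ changes sign at each root, $g$ vanishes on the corresponding hyperplanes, so $P$ divides $g$. By the definition of $W$, the quotient is affine. It is nonzero and nonpositive on $\mathcal C$, hence negative at zero. As $P(0)>0$, we get $g(0)<0$.

By compactness, there is therefore $c_1>0$ such that every unit vector $g\in W$ satisfies

$$\int_{\mathcal C}(Pg)_+\,dz\ge c_1\quad\text{or}\quad g(0)\le-c_1.\tag{12}$$

Let $\nu_n$ give mass $1/(n\omega)$ to each $z_i\in\mathcal C$. Its mean has a density bounded away from zero and infinity on $\mathcal C$. Apply Chebyshev's inequality to the total mass and on a finite net of the unit sphere of $W$. With probability tending to one, $\nu_n(\mathcal C)\le C$, and $\int(Pg)_+d\nu_n\ge c$ for every $g$ satisfying the first alternative in (12).

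Following the idea of calibration (Deville and Särndal, 1992), minimize over $W$ the convex function

$$\Psi(g)=\int e^{Pg}\,d\nu_n-g(0).$$

We have $\Psi(0)\le C$. For unit $g$ and $R>0$, the first alternative in (12) gives $\Psi(Rg)\ge cR^2-CR$, because $e^y\ge y_+^2/2$. The second gives $\Psi(Rg)\ge c_1R$. So a minimizer $\hat g$ exists and has bounded norm. It satisfies

$$\int e^{P\hat g}Pg\,d\nu_n=g(0)\quad\text{for all }g\in W.\tag{13}$$

Take $w_i=(n\omega)^{-1}\exp\{(P\hat g)(z_i)\}$ if $z_i\in\mathcal C$, and $w_i=0$ otherwise. The number of positive weights tends to infinity in probability. Any $\dim V$ design points are almost surely unisolvent, since $V$ consists of analytic functions. Hence the Gram matrix is nonsingular with probability tending to one.

By (13), $P$ solves (2). Thus $k_i=w_iP(t_i)$, and

$$\sum_i|k_i|\le C,\qquad\sum_ik_i^2\le C/(n\omega)=C\delta^2.$$

Expand $\tilde m$ to degree $\lceil s\rceil-1$. The remainder is $O(h^s)$, uniformly over $\mathcal H^s$. Monomials in $W$ are reproduced, by (13). Every other monomial has $a\ge p$ and $a+|\beta|\ge p+2$, so its size is at most $\eta^ah^{|\beta|}\le\eta^ph^2$. The bias is therefore $O(\delta)$.

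*Lower bound.* Now let $\delta^2=c_0n^{-2/(2+\gamma)}/L_n$, with $0<c_0<1$. The constants below do not depend on $c_0$, once $n$ is large. Suppose that some weights give $\mathsf{MSE}\le\delta^2$ throughout $\mathcal H^s$.

Rescale the solution $P$ of (2), by a positive factor, so that its coefficient vector in $x$ has norm one. Then $k_iP(\Theta_i)\ge0$, which is the constraint studied by Sidorenko and Riedel (2018) for $d=1$. The function $cPq$ lies in $\mathcal H^s$ and vanishes at zero, so

$$\sum_i|k_i|\,|P(\Theta_i)|\,q(\Theta_i)\le C\delta.$$

Next take $m(u)=ch^s\varphi(u/h)$, with $h=(C_2\delta)^{1/s}$ and $C_2$ large. This gives $\sum_ik_i\varphi(\Theta_i/h)\ge1/2$. Hence, for large $C_3$, the set

$$\mathcal A_P=\{u:\ |u|_\infty\le h,\ |P(u)|q(u)\le C_3\delta\}$$

has $|k|$-mass at least $1/4$. Since $\sigma^2\sum_ik_i^2\le\delta^2$, it contains at least $c\delta^{-2}$ design points.

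We claim that its volume is at most $C\delta^\gamma L_n$. For $s\le p+2$, the bound $Ch^d$ suffices. Otherwise we use the inequality of Brudnyi and Ganzburg (1973): if $P$ has degree at most $p$, $B\subset\mathbb R^d$ is a convex body and $E\subset B$ has positive volume, then

$$\sup_B|P|\le(4d|B|/|E|)^p\sup_E|P|.$$

For $B=[-r,r]^d$ with $r\le1$, our normalization gives $\sup_B|P|\ge cr^p$. On the shell $r/2<|x|_\infty\le r$, points of $\mathcal A_P$ satisfy $|P|\le C\delta/r^2$. They therefore occupy volume at most $C\delta^{1/p}r^{d-1-2/p}$. Summing over dyadic $r$ between $\delta^{1/(p+2)}$ and $2h$,

$$|\mathcal A_P|\le C\delta^{d/(p+2)}+C\delta^{1/p}\sum_rr^{d-1-2/p}\le C\delta^\gamma L_n.$$

The last step follows by considering the sign of $d-1-2/p$.

Finally, replace $P$ by a nearest member of a fixed $\delta$-net of the unit sphere, enlarging $C_3$. By (F1), on an event of probability tending to one that does not depend on the weights,

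$$1\le C(n\delta^{2+\gamma}L_n+\delta^2\log n)\le Cc_0+o(1).$$

This is impossible for small $c_0$. □

**Proof of Corollary 2.** In the upper bound above, replace $\nu_n$ by Lebesgue measure on $\mathcal C$. The minimizer $\hat g$ is then nonrandom and independent of $n$. Put

$$H=e^{P\hat g}1_{\mathcal C},\qquad K_n(u)=(2\pi)^dH(z)\prod_j\cos u_j.$$

Under the uniform design, $\mathsf E[K_n(\Theta)g(z)]=\omega\int Hg$ for bounded $g$.

Let $Z$ list the monomials in $z$ that span $V$, starting with $1$, and let $G=\int HZZ^{\mathsf T}$. By (13), $e_1^{\mathsf T}G^{-1}Z=P$. After division by $n\omega$, the entries of the noise-free normal equations are within $O_p((n\omega)^{-1/2})=O_p(\delta)$ of their expectations. So the conditional mean of $\hat m(0)$ is

$$\int HP\,\tilde m(\eta t,hv)\,dz+O_p(\delta)=m(0)+O_p(\delta),$$

by the same Taylor expansion. The conditional variance is $O_p(1/(n\omega))=O_p(\delta^2)$, as in the proof of Theorem 2. □
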